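# Order selection in linear regression: The exact limit of convex constraints for normalized maximum likelihood

Claude

*Autonomous unpublished manuscript*

*Keywords:* Gaussian linear regression; Order selection; Normalized maximum likelihood; Convex constraint; Oracle risk

**Abstract**

In Gaussian linear regression, every convex constraint whose volume obeys a power law yields a normalized maximum likelihood (NML) criterion. We determine how well the best such criterion can predict. The models are nested, the signal-to-noise ratio is bounded, and the number $m$ of regressors lies between $n^{\alpha}$ and $n^{1-\alpha}$, where $n$ is the sample size and $\alpha>0$ is fixed. The constraint may depend on the order, the design and $n$, but not on the unknown noise variance. Consider the signals whose oracle risk, in units of that variance, lies between $r$ and $m/\ln n$. If $\ln r/(\ln\ln n)^2\to a\in[0,\infty]$, then the smallest attainable worst-case ratio of risk to oracle risk converges to $\exp(1/(2a))$. In particular, a convex constraint can be uniformly efficient on this class if and only if $\ln r/(\ln\ln n)^2\to\infty$. The lower bound counts how many different convex bodies a good criterion must contain. The matching construction distributes such bodies over neighboring orders.

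## 1. Introductory remarks and problem formulation

Suppose that we observe

$$\mathbf y=\mathbf X\boldsymbol\beta+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim\mathcal N(\mathbf 0,\tau\mathbf I),\tag{1}$$

where $\mathbf X\in\mathbb R^{n\times m}$ has full column rank, and $\boldsymbol\beta$ and $\tau>0$ are unknown. The model of order $k\in\{0,\dots,m\}$ uses the matrix $\mathbf X_k$ formed by the first $k$ columns of $\mathbf X$. Let $\mathbf P_k$ be the orthogonal projector onto their span, $\hat{\boldsymbol\beta}_k$ the least-squares estimate, and $\hat\tau_k=\|(\mathbf I-\mathbf P_k)\mathbf y\|^2/n$. The risk of a selection rule $\hat k$ and the *oracle risk* are

$$\mathcal R=\frac{\mathbb E\|\mathbf P_{\hat k}\mathbf y-\mathbf X\boldsymbol\beta\|^2}{\tau},\qquad \mathcal R_*=\min_{0\le k\le m}(k+B_k),\qquad B_k=\frac{\|(\mathbf I-\mathbf P_k)\mathbf X\boldsymbol\beta\|^2}{\tau}.\tag{2}$$

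A rule is asymptotically *efficient* if $\mathcal R/\mathcal R_*\to1$. Mallows' $C_p$ [9] is the classical example [6,14].

The normalizing integral of NML diverges for the model (1). Rissanen [10] obtained a usable criterion by restricting $\hat{\boldsymbol\beta}_k$ to an ellipsoid and normalizing a second time over its size. Liski and Liski [8] tried two other ellipsoids. Giurcăneanu, Razavi and Liski [4] then extended the derivation to all convex constraints with a power-law volume, and raised the question of how the constraint affects performance. They studied it for the three ellipsoids and for a rhomboid. Here we ask what the best member of their entire family can achieve.

Several earlier results bear on this question. In [4, Section 4.1], Rissanen's criterion is described as efficient, on the basis of an analysis by Hansen and Yu [5] in a different asymptotic setting. Som, Hans and MacEachern [15] showed that, under common mixtures of $g$-priors, large coefficients mask smaller ones. They called this the conditional Lindley paradox, and removed it by giving separate scales to blocks of coefficients. Separate scales for wavelet subbands are used with NML in [13]. Masking also drives our lower bound, but we must control it for arbitrary convex bodies, chosen freely at each order.

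Yang's lower bound [17] applies to consistent rules, and the criteria in [3,16] were designed to reconcile consistency with good prediction. We do not assume consistency, and those criteria are not derived from constraints. We know of no earlier risk bound that covers the whole family in [4].

Under the assumptions stated in Section 2.1, we prove the following:

(i) On signals with oracle risk at least $\exp\{a(\ln\ln n)^2\}$, the optimal worst-case value of $\mathcal R/\mathcal R_*$ tends to $\exp(1/(2a))$. For orthonormal designs, the four criteria in [4] have a ratio at least of order $\ln n$ on the same class (Section 2).

(ii) The lower half of this formula holds for all convex constraints, including those which are asymmetric or change shape as they grow (Section 3).

(iii) The upper half is attained by norms (Section 4).

Section 5 discusses the scope of the result. The longer proofs are in the appendices.

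## 2. Risk of the criteria obtained with convex constraints

### 2.1. General case

Fix $\zeta>0$, $S>0$ and $\alpha\in(0,1/2)$. Throughout, $n^\alpha\le m\le n^{1-\alpha}$ and

$$\lambda=\ln n .$$

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They may depend on fixed constants, but are uniform in the design, the constraint, the order and the signal.

**Definition 2.1** ([4, Section 2.1]). A *convex constraint* $\rho$ is a collection of maps $\rho^{(k)}:\mathbb R^k\to\mathbb R$, $1\le k\le m$, such that for every $R>0$ the set $\{\rho^{(k)}\le R\}$ is convex and has volume $\eta_kR^{\zeta k}$, where $\eta_k>0$. The maps may depend on $n$ and $\mathbf X$, but not on $\mathbf y$, $\boldsymbol\beta$ or $\tau$.

The selected order $\hat k$ is the smallest minimizer of the criterion in [4, Eqs. (7) and (22)]. This is $L_0=\frac n2\ln\hat\tau_0-\ln\Gamma(\frac n2)$ and, for $k\ge1$,

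$$L_k=\frac{n-k}2\ln\hat\tau_k+\zeta k\ln\rho^{(k)}(\hat{\boldsymbol\beta}_k)-\ln\Gamma\Big(\frac{n-k}2\Big)+\ln\frac{\zeta k\,\eta_k|\mathbf X_k^\top\mathbf X_k|^{1/2}}{(n\pi)^{k/2}}.\tag{3}$$

We measure its performance by

$$\mathcal I_n(\rho,r)=\sup_{\Theta_n(r)}\frac{\mathcal R}{\mathcal R_*},\qquad \Theta_n(r)=\big\{(\boldsymbol\beta,\tau):\ \|\mathbf X\boldsymbol\beta\|^2\le Sn\tau,\ \ r\le\mathcal R_*\le m/\lambda\big\}.\tag{4}$$

The upper limit $m/\lambda$ keeps the oracle order well inside the list of candidates.

Choose an orthonormal basis of $\mathbb R^n$ whose first $k$ vectors span the columns of $\mathbf X_k$, for every $k\le m$. In this basis $\mathbf y$ becomes $\mathbf z=\boldsymbol\mu+\sqrt\tau\,\boldsymbol\xi$, where $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\boldsymbol\mu$ is an arbitrary vector supported on $\{1,\dots,m\}$. A superscript $k$ denotes the first $k$ coordinates. Then $\mathcal R$ is the expectation of the *loss* $\|\boldsymbol\xi^{\hat k}\|^2+B_{\hat k}$.

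The map $\hat{\boldsymbol\beta}_k\mapsto\mathbf z^k$ is linear, with Jacobian $|\mathbf X_k^\top\mathbf X_k|^{1/2}$. Define the penalty terms $\Phi_0=0$ and

$$\Phi_k(\mathbf z^k)=2\ln\big[\eta_k|\mathbf X_k^\top\mathbf X_k|^{1/2}\rho^{(k)}(\hat{\boldsymbol\beta}_k)^{\zeta k}\big]-k\ln(2\pi),$$

with the value $-\infty$ on the null set where $\rho^{(k)}\le0$. For every real $w$,

$$\{\Phi_k\le w\}\ \text{is convex and has volume}\ (2\pi)^{k/2}e^{w/2}.\tag{5}$$

Conversely, any functions satisfying (5) come from a convex constraint, namely $\rho^{(k)}=\exp\{\Phi_k/(2\zeta k)\}$. Finally, put

$$s_k=\frac{n\hat\tau_k}{n-k},\qquad \hat s=s_{\hat k},\qquad H_k(s)=\Phi_k(\mathbf z^k)-k\ln s-\frac{\|\mathbf z^k\|^2}{s}.$$

**Lemma 2.1.**

(a) *Almost surely, for all $k\le m$,*

$$H_{\hat k}(\hat s)\le H_k(\hat s)+O(\lambda).\tag{6}$$

(b) *Let $\mathcal E$ be the event that, for all intervals $I\subseteq\{1,\dots,n\}$ and all $j\le n$,*

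$$\big|\|\boldsymbol\xi_I\|^2-|I|\big|\le10\big(\sqrt{|I|\lambda}+\lambda\big),\qquad|\boldsymbol\mu_I^\top\boldsymbol\xi_I|\le10\|\boldsymbol\mu_I\|\sqrt\lambda,\qquad z_j^2\ge n^{-8}\tau.\tag{7}$$

*Then $\mathbb P(\mathcal E)\ge1-O(n^{-3})$. If $\|\boldsymbol\mu\|^2\le Sn\tau$, then on $\mathcal E$ we have $\|\mathbf z\|^2=O(n\tau)$ and $(1-o(1))\tau\le\hat s\le O(\tau)$.*

The proof is in Appendix A.

### 2.2. The optimal risk ratio

**Theorem 2.1.** *Let $n^\alpha\le m\le n^{1-\alpha}$, and let the designs be arbitrary matrices of full column rank. Let $r_n$ be integers such that $1\le r_n\le m/\ln n$ and $\ln r_n/(\ln\ln n)^2\to a\in[0,\infty]$. Then*

$$\lim_{n\to\infty}\ \inf_{\rho\ \mathrm{convex}}\ \mathcal I_n(\rho,r_n)=\exp\Big(\frac1{2a}\Big),\tag{8}$$

*where the right-hand side is $\infty$ for $a=0$ and $1$ for $a=\infty$.*

In Appendix A we deduce the theorem from Propositions 3.1 and 4.1. The deduction also works along subsequences. Hence uniform efficiency on $\Theta_n(r_n)$ is attainable if and only if $\ln r_n/(\ln\ln n)^2\to\infty$. When $r_n$ is a fixed power of $\ln n$, no convex constraint even has a bounded ratio.

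### 2.3. Rissanen formula and other symmetric constraints

The next observation shows how far the known criteria are from (8). It is an instance of the masking effect in [15].

**Proposition 2.1.** *Suppose that the sublevel sets of each $\Phi_k$ are the balls of a norm which is invariant under permutations and sign changes of $z_1,\dots,z_k$. If $r\le\min\{n^{1/4},m/\lambda\}$ is a positive integer, then $\mathcal I_n(\rho,r)\ge(1/8-o(1))\ln n$.*

The proof is in Appendix A. The hypothesis holds for Rissanen's constraint with any design. It holds for the rhomboid and the two other ellipsoids in [4] when $\mathbf X^\top\mathbf X$ is a multiple of $\mathbf I$.

## 3. Lower bound for all convex constraints

**Proposition 3.1.** *Fix $C>1$ and $0<a<1/(2\ln C)$, and let $r=\lceil\exp\{a(\ln\lambda)^2\}\rceil$. For all large $n$, every convex constraint satisfies $\mathcal I_n(\rho,r)>C$.*

We build signals block by block, lowering the noise variance each time. To detect a new block, the criterion needs a penalty that is well matched to the sizes of all the earlier blocks. One order can match only a few sequences of sizes, so many orders are needed.

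Choose constants $C<C_1<C_2<D$ and $\delta>0$ such that $a<1/(2\ln D)$ and $(1+2\delta)C_2\le D$. For $\mathbf x\in[0,\Lambda]^J$, define noise variances by

$$\tau_i=\exp(-2i\Lambda-x_i),\quad 1\le i\le J,\qquad\text{where}\quad J=\Big\lfloor\frac{\ln\lambda}{\ln D}\Big\rfloor,\quad\Lambda=\frac{\lambda}{4J}.\tag{9}$$

Thus $\tau_{i+1}\le e^{-\Lambda}\tau_i$ and $\tau_1/\tau_J\le\sqrt n$.

**Lemma 3.1.** *There is a constant $K_0$ with the following property. Suppose that $n$ is large and $\mathcal I_n(\rho,r)\le C$. For every $\mathbf x\in[0,\Lambda]^J$ there are integers $0=j_0<j_1<\dots<j_J$ and a Gaussian law $Q$ on $\mathbb R^{j_J}$ with independent coordinates such that:*

(a) *$r\le j_1\le Dr$, and $(1+\delta)j_{l-1}\le j_l\le Dj_{l-1}$ for $l\ge2$;*

(b) *the coordinates in the block $(j_{l-1},j_l]$ have variance at least $\tau_l$;*

(c) *$Q\big\{\Phi_{j_J}\le\sum_{l=1}^J[(j_l-j_{l-1})\ln\tau_l+K_0j_l]\big\}\ge r^{-3J}$.*

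The second ingredient rests on a simple form of the projection–section inequality of Rogers and Shephard [12].

**Lemma 3.2.** *Let $Q,Q'$ be Gaussian laws on $\mathbb R^j$ with independent coordinates, whose variances are at least $v_t>0$ and $v_t'>0$, respectively. If a convex set $\mathcal K$ has probability at least $p$ under both, then*

$$\operatorname{vol}\mathcal K\ge2^{-j}p^2\prod_{t=1}^j\big(2\pi\max\{v_t,v_t'\}\big)^{1/2}.$$

Both lemmas and Proposition 3.1 are proved in Appendix B.

The proofs need only an upper bound on the volume in (5). They therefore remain valid if a non-negative code length for the order is added to (3), provided that the length for order zero is $O(\lambda)$. They also cover $\Phi_k=-2\ln f_k-k\ln(2\pi)$ for any probability densities $f_k$ with convex superlevel sets.

## 4. Constraints which attain the bound

**Proposition 4.1.** *Fix $A>1$ and $a>1/(2\ln A)$, and let $r=\lceil\exp\{a(\ln\lambda)^2\}\rceil$. There are convex constraints, in which every $\rho^{(k)}$ is a power of a norm, such that $\mathcal I_n(\rho,r)\le A+o(1)$.*

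We assign different norms to many orders of almost the same size. Minimizing over the order then also searches for a norm that suits the data.

### 4.1. Cells and patterns

Fix $a_1$ with $1/(2\ln A)<a_1<a$, and set

$$T=\lceil\sqrt{\ln\lambda}\,\rceil,\qquad M=\lceil e^{a_1(\ln\lambda)^2}\rceil,\qquad q=\lambda^2M,\qquad\ell_i=\lceil qA^i\rceil .$$

Note that $q=o(r)$. Starting at coordinate 2, divide the coordinates into consecutive *groups* $i=1,2,\dots$. Group $i$ consists of $T$ *short cells* with $M$ coordinates each, followed by one *long cell* with $\ell_i$ coordinates. Keep the groups that fit within $\{2,\dots,m\}$, and number their cells $1,\dots,N$. Then $N=O(T\lambda)$.

A cell $e$ in group $i$ has a cost $c_e$ and a weight $d_e$:

$$(c_e,d_e)=\begin{cases}(\ell_i/T,\ 0)&\text{if }e\text{ is short},\\(\ell_i,\ \ell_i)&\text{if }e\text{ is long}.\end{cases}$$

A set of cells used as a subscript denotes summation, and $c(b)=\sum_{e\le b}c_e$. Let $b(k)$ be the cell containing $k$, with $b(0)=b(1)=0$. Let $\nu_k$ count the coordinates up to $k$ that are outside long cells.

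If $k$ is in group $i$, then $\nu_k\le1+iTM$ and $c(b(k))\ge\ell_i/T$. Also, the whole group costs $2\ell_i$. Consequently,

$$\lambda\nu_k=o\big(c(b(k))\big),\qquad c(b(k))\ge2(k-\nu_k),\tag{10}$$

with equality in the second relation when $k$ ends a group.

**Definition 4.1.** A *pattern* of length $b$ is a partition of the cells $1,\dots,b$ into runs of consecutive cells, called *pools*, together with levels $n^2\ge t_1\ge\dots\ge t_b\ge1$ that are constant on each pool. Non-negative numbers $E_1,\dots,E_b$ *fit* the pattern if $E_I\le t(I)c_I$ for every initial segment $I$ of every pool. Here $t(I)$ is the level of that pool.

**Lemma 4.1.** *Let $n$ be large and let $b$ be a short cell in group $i$. There is a list of $M$ patterns of length $b$ with the following property. For every pattern of length $b$, with levels $x_e$, there is a listed pattern, with levels $t_e$, such that everything which fits the former fits the latter, and*

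$$\sum_{e\le b}d_e\ln t_e\le\sum_{e\le b}d_e\ln x_e+o(\ell_i).$$

### 4.2. Penalty terms

Call an order *active* if it lies in a short cell. Assign the $M$ patterns listed for a short cell $b$ to its $M$ orders. For such an order $k$, let $Z_e^k$ be the sum of $z_j^2$ over the coordinates $j\le k$ in cell $e$. Using the pattern assigned to $k$, define

$$g_k=\max\Big\{\frac{z_1^2}{u_k^2},\ \max_I\frac{Z_I^k}{t(I)c_I}\Big\},\qquad\Phi_k=k\ln g_k+\sum_{e\le b}d_e\ln t_e+c(b),\tag{11}$$

where $I$ ranges over the initial segments of the pools. The function $\sqrt{g_k}$ is a norm on $\mathbb R^k$.

**Lemma 4.2.** *There is a unique $u_k>0$ for which (11) satisfies (5). For large $n$, $u_k\ge n$.*

For $k=1$, use the norm $|z_1|$, so that $\Phi_1=\ln(2z_1^2/\pi)$. For all the remaining orders $k\ge2$, use a very long box:

$$\Phi_k=2n^2+k\ln\Big(\frac2\pi\max\{e^{-2n^2}z_1^2,\,z_2^2,\dots,z_k^2\}\Big).\tag{12}$$

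These functions also satisfy (5).

Appendix C proves the two lemmas and Proposition 4.1. It shows that $\hat k$ nearly minimizes a version of $C_p$ in which $c(b(k))$ replaces $2k$. The comparison uses monotone regression of the energies in geometrically growing blocks. Both devices are familiar from adaptive shrinkage [1,2].

## 5. Conclusions

For nested Gaussian regression and the signals in (4), formula (8) gives the limit of what can be gained by changing the convex constraint in [4]. At $r=\exp\{a(\ln\ln n)^2\}$ with $0<a<\infty$, the worst-case risk ratio can be reduced from at least a constant times $\ln n$, for Rissanen's criterion, to $\exp(1/(2a))$, and no further.

The obstruction comes from the form of the criterion. Indeed, the calculation of (C.2) below, with $2k$ and $s_m$ in place of $c(b(k))$ and $\hat s$, shows that $C_p$ has ratio at most $1+o(1)$ as soon as $r/\ln n\to\infty$.

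The result is asymptotic, and the construction is meant to establish sharpness. It skips most orders, so it is not suited to identifying a true order. We have not determined whether ellipsoids alone attain the constant in (8), and we have not treated selection among all subsets.

## Appendix A. Proofs of the results within Section 2

**Proof of Lemma 2.1.** (a) Stirling's formula gives $2\ln\Gamma(p/2)=(p-1)\ln(p/2)-p+O(1)$. Substituting it in (3), and in $L_0$, we get

$$\begin{aligned}2L_k-n\ln(2/n)&=(n-k)(\ln s_k+1)+\Phi_k+O(\lambda)\\&=\min_{s>0}\big\{n\ln s+\|\mathbf z\|^2/s+H_k(s)\big\}+O(\lambda).\end{aligned}$$

The minimum is attained at $s=s_k$. In the inequality $L_{\hat k}\le L_k$, bound the minimum for order $k$ by its value at $\hat s$. This gives (6).

(b) By [7, Lemma 1], $\mathbb P(|\chi_d^2-d|\ge2\sqrt{dx}+2x)\le2e^{-x}$. Use this with $x=5\lambda$, the Gaussian tail bound, and $\mathbb P(|z_j|<n^{-4}\sqrt\tau)\le n^{-4}$. A union bound gives the probability of $\mathcal E$. The other assertions follow from $\|\mathbf z\|^2\le2\|\boldsymbol\mu\|^2+2\tau\|\boldsymbol\xi\|^2$ and

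$$\frac\tau n\sum_{j>m}\xi_j^2\le\hat s\le\frac{\|\mathbf z\|^2}{n-m}.\qquad\square$$

**Proof of Theorem 2.1.** The class $\Theta_n(r)$ decreases with $r$. If $1<C<e^{1/(2a)}$, apply Proposition 3.1 with a number strictly between $a$ and $1/(2\ln C)$. The lower limit in (8) is then at least $C$. If $A>e^{1/(2a)}$, apply Proposition 4.1 with a number strictly between $1/(2\ln A)$ and $a$. The upper limit is then at most $A$.

Only the lower bound 1 for $a=\infty$ remains. Put $k=r_n$, and let $\mu_k=\sqrt{2k\tau}$ be the only non-zero entry of $\boldsymbol\mu$. Then $\mathcal R_*=k\to\infty$, and the loss of any rule is at least $\min\{2k,\|\boldsymbol\xi^k\|^2\}$. The expectation of this minimum is $(1-o(1))k$. $\square$

**Proof of Proposition 2.1.** Put $k=\max\{r,\lceil\lambda\rceil\}$. Take $\mu_1^2=Sn\tau/2$, $\mu_k^2=\lambda k\tau/8$, and all other entries zero. For large $n$, this signal has $\mathcal R_*=k$ and belongs to $\Theta_n(r)$.

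Work on $\mathcal E$, and consider an order $l$ with $k\le l\le\lambda k/8$. The ball through $\mathbf z^l$ contains the points $\pm z_1\mathbf e_t$, $t\le l$, so its volume is at least $(2|z_1|)^l/l!$. Hence

$$\Phi_l-l\ln\hat s\ge l\ln\frac{2z_1^2}{\pi l^2\hat s}\ge\Big(\frac12-o(1)\Big)l\lambda .$$

Moreover, $(\|\mathbf z^l\|^2-z_1^2)/\hat s\le(1+o(1))(\lambda k/4+4l)$ and $\Phi_1-\ln\hat s=O(\lambda)$. Therefore $H_l(\hat s)-H_1(\hat s)\ge(1/4-o(1))l\lambda$, and (6) shows that $l$ is not selected. So either $\hat k<k$ or $\hat k>\lambda k/8$. In both cases the loss is at least $(1-o(1))\lambda k/8$. $\square$

## Appendix B. Proofs of the results within Section 3

We use repeatedly that $r$ exceeds every fixed power of $\lambda$, that $D^Jr\le\lambda r=n^{o(1)}$, and that

$$J\ln r=O((\ln\lambda)^3)=o(\Lambda).\tag{B.1}$$

**Proof of Lemma 3.1.** By induction on $i$, we construct $j_1,\dots,j_i$ and a law $Q_i$ that satisfy (a)–(c) with $i$ in place of $J$. We also maintain

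$$\mathbb E_{Q_i}\|\mathbf w\|^2\le i(D+1)\lambda r\tau_1,\tag{B.2}$$

whose right-hand side is at most $r^2\tau_1$. The case $i=0$ is trivial.

Suppose that stage $i<J$ is complete. Write $j=j_i$, $p=r^{-3i}$ and $\tau=\tau_{i+1}$, and let $\mathcal K$ be the convex set in (c). When $i=0$, the vector $\mathbf w$ below is empty, and the statements about $\mathcal K$ are not needed.

*Step 1: points deep inside $\mathcal K$.* Draw $\mathbf w$ from $Q_i$, and put $\Delta=p\sqrt{\tau_i}/(4j)$. A line parallel to a coordinate axis meets $\mathcal K$ in an interval. The coordinates are independent, with densities at most $(2\pi\tau_i)^{-1/2}$. Thus, for each $t\le j$ and each sign,

$$Q_i\{\mathbf w\in\mathcal K,\ \mathbf w\pm\Delta\mathbf e_t\notin\mathcal K\}\le\frac{\Delta}{\sqrt{2\pi\tau_i}}\le\frac p{8j}.$$

Also, $Q_i\{\|\mathbf w\|^2>4r^2\tau_1/p\}\le p/4$ by (B.2). The convex hull of the points $\mathbf w\pm\Delta\mathbf e_t$ contains the ball of radius $\Delta/\sqrt j$ around $\mathbf w$. So, with probability at least $p/2$, this ball lies in $\mathcal K$ and $\|\mathbf w\|^2\le4r^2\tau_1/p$. Call such a point *deep*.

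*Step 2: one more coefficient.* Let $k=r$ if $i=0$, and $k=\lceil(1+\delta)j\rceil$ otherwise. Then $C_2k\le Dr$ in the first case and $C_2k\le Dj$ in the second. In both cases $C_2k\le\lambda r$.

Define $\boldsymbol\mu$ by $\boldsymbol\mu^j=\mathbf w$, $\mu_k=\sqrt{Dk\tau}$, and zeros elsewhere. With noise variance $\tau$, this signal has $\mathcal R_*=k$. If $\mathbf w$ is deep, then

$$\|\boldsymbol\mu\|^2/\tau\le4r^{2+3J}\sqrt n+Dk=n^{1/2+o(1)}.$$

The signal therefore belongs to $\Theta_n(r)$, and its expected loss is at most $Ck$.

Fix a deep $\mathbf w$. On $\mathcal E$, the loss is at least $C_1k$ whenever $\hat k<k$ or $\hat k>C_2k$. By Markov's inequality, the event

$$\mathcal E\cap\{k\le\hat k\le C_2k\}\tag{B.3}$$

has probability at least $p_0=(1-C/C_1)/2$.

On this event, (B.1) gives

$$\|\mathbf z^j-\mathbf w\|^2\le2j\tau\le2je^{-\Lambda}\tau_i\le\Delta^2/j,$$

so $\mathbf z^j\in\mathcal K$. Furthermore, $\|\mathbf z^{\hat k}\|^2-\|\mathbf z^j\|^2\le(2D+4)\hat k\tau$, and $\hat s/\tau$ lies between two positive constants. Comparing $\hat k$ with $j$ in (6), we obtain a constant $K_0$ such that

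$$\Phi_{\hat k}(\mathbf z^{\hat k})\le\Phi_j(\mathbf z^j)+(\hat k-j)\ln\tau+K_0\hat k.\tag{B.4}$$

*Step 3: fixing the next order.* Now draw $\mathbf w$ from $Q_i$, independently of the noise. Then $\mathbf z$ is Gaussian with independent coordinates. With probability at least $p_0p/2$, the point $\mathbf w$ is deep and (B.3) occurs. There are at most $\lambda r$ possible values of $\hat k$ in (B.3). One of them, which we call $j_{i+1}$, accounts for probability at least $p_0p/(2\lambda r)\ge r^{-3(i+1)}$.

Let $Q_{i+1}$ be the unconditional law of $\mathbf z^{j_{i+1}}$. Properties (a) and (b) hold by construction. Property (c) follows from (B.4) and $\mathbf z^j\in\mathcal K$. The second moment has increased by $Dk\tau+j_{i+1}\tau\le(D+1)\lambda r\tau_1$, which preserves (B.2). $\square$

**Proof of Lemma 3.2.** Let $I=\{t:v_t\ge v_t'\}$. The projection of $\mathcal K$ on the coordinates in $I$ has probability at least $p$ under the marginal of $Q$. Its volume is therefore at least $p\prod_{t\in I}(2\pi v_t)^{1/2}$.

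By Fubini's theorem for $Q'$, some section $\mathcal K_0=\{\mathbf b:(\mathbf a_0,\mathbf b)\in\mathcal K\}$ has probability at least $p$. Its volume is at least $p\prod_{t\notin I}(2\pi v_t')^{1/2}$.

For each $\mathbf a$ in the projection, convexity shows that the section at $(\mathbf a+\mathbf a_0)/2$ contains a translate of $\mathcal K_0/2$. Integrating over these sections gives the result. $\square$

**Proof of Proposition 3.1.** Assume that $\mathcal I_n(\rho,r)\le C$. For each $\mathbf x$, fix the objects provided by Lemma 3.1. Set $v_t=\tau_l$ on the $l$th block, and $W=\sum_{t\le j_J}\ln v_t$. Give $\mathbf x$ the label $(j_J,\lfloor W/j_J\rfloor)$. Since $j_J\le\lambda r$ and $-3\lambda/4\le\ln\tau_l\le0$, there are at most $\lambda^2r$ labels.

Suppose that $\mathbf x$ and $\mathbf x'$ have the same label. Let $j$ be their common final order, and use primes for the objects attached to $\mathbf x'$. Put $K_1=K_0(1+\delta)/\delta$. By parts (a) and (c) of Lemma 3.1, the convex set

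$$\{\Phi_j\le\max\{W,W'\}+K_1j\}$$

has probability at least $r^{-3J}$ under both $Q$ and $Q'$. Compare its volume (5) with Lemma 3.2. Since $J\ln r=o(j)$, we obtain

$$\sum_{t\le j}\ln\max\{v_t,v_t'\}\le\max\{W,W'\}+(K_1+2)j .$$

As $|W-W'|\le j$, it follows that

$$\sum_{t\le j}|\ln v_t-\ln v_t'|=2\sum_{t\le j}\ln\max\{v_t,v_t'\}-W-W'\le(2K_1+5)j.\tag{B.5}$$

Take $t$ in the $l$th block of $\mathbf x$. If $t$ is also in the $l$th block of $\mathbf x'$, then $|\ln v_t-\ln v_t'|=|x_l-x_l'|$. Otherwise, (9) gives $|\ln v_t-\ln v_t'|\ge\Lambda\ge|x_l-x_l'|$. The block has at least $\frac\delta{1+\delta}j_l\ge\frac\delta{1+\delta}D^{l-J}j$ coordinates. Hence (B.5) implies, for a constant $K_2$,

$$|x_l-x_l'|<K_2D^{J-l},\qquad1\le l\le J.$$

Now let each $x_l$ range over the multiples of $K_2D^{J-l}$ in $[0,\Lambda]$. The resulting vectors all have different labels. Therefore

$$\ln(\lambda^2r)\ge\sum_{l=1}^J\ln\frac{\Lambda}{K_2D^{J-l}}=J\ln\frac\Lambda{K_2}-\frac{J(J-1)}2\ln D=(1-o(1))\frac{(\ln\lambda)^2}{2\ln D}.$$

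For large $n$, this contradicts $a<1/(2\ln D)$. $\square$

## Appendix C. Proofs of the results within Section 4

**Proof of Lemma 4.1.** Put $U=\lceil2\ln\lambda/\ln A\rceil$, and call the groups $l\le i-U$ *early*. Given a pattern, merge all the pools that lie entirely in early groups into one pool of level $n^2$. This preserves fitting, because an initial segment of the new pool is a union of initial segments of old pools.

At most one pool now ends in the early groups. The number of possible partitions is thus at most

$$(N+1)2^{(T+1)U}=\exp\{o((\ln\lambda)^2)\}.$$

For $i-U<l<i$, let $h_l=A^{i-l}/(\ln\lambda)^2$. Put two merged patterns in the same class if they have the same partition and, for each such group $l$, the same value of $\lfloor(\ln x_e)/h_l\rfloor$ at its long cell $e$. With $Y=2\lambda(\ln\lambda)^2$, the logarithm of the number of classes per partition is at most

$$\sum_{u=1}^U\ln(1+YA^{-u})\le U\ln2+\frac{(\ln Y)^2}{2\ln A}=(1+o(1))\frac{(\ln\lambda)^2}{2\ln A}.$$

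Since $a_1>1/(2\ln A)$, there are at most $M$ classes in total.

Represent each class by its partition and the pointwise supremum of its levels. This is again a pattern, and raising levels preserves fitting. Compared with the original pattern, $\sum d_e\ln x_e$ has increased by at most

$$2\lambda\sum_{l\le i-U}\ell_l+\sum_{i-U<l<i}\ell_lh_l=O(\ell_i/\lambda)+O(\ell_i/\ln\lambda).$$

Repeat patterns, if necessary, to make the list have length $M$. $\square$

**Proof of Lemma 4.2.** We have $\{g_k\le1\}=[-u_k,u_k]\times\mathcal K'$, where $\mathcal K'$ does not depend on $u_k$. By homogeneity, (5) is equivalent to

$$2\ln(2u_k)+2\ln\operatorname{vol}\mathcal K'=k\ln(2\pi)+\sum_{e\le b}d_e\ln t_e+c(b),$$

which determines $u_k$.

On $\mathcal K'$ we have $\sum_{j=2}^kz_j^2/t_{b(j)}\le c(b)$. Integrating over $\mathcal K'$ the centered Gaussian product density with variances $2t_{b(j)}$ gives

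$$2\ln\operatorname{vol}\mathcal K'\le(k-1)\ln(4\pi)+\sum_{e\le b}d_e\ln t_e+2\lambda\nu_k+\frac{c(b)}2 .$$

Together with (10), this yields

$$2\ln u_k\ge\frac{c(b)}2-k\ln2-2\lambda\nu_k\ge\Big(\frac{1-\ln2}2-o(1)\Big)c(b).$$

The last expression exceeds $2\lambda$, because $c(b)\ge q/T$. $\square$

**Proof of Proposition 4.1.** We need a standard fact about monotone regression [11, Chapter 1]. Given positive weights $c_e$ and numbers $E_e$, the slopes of the least concave majorant of the points $(c(b),\sum_{e\le b}E_e)$, $b\ge0$, are

$$\theta_e=\min_{f\le e}\ \max_{f'\ge e}\ \frac{E_{[f,f']}}{c_{[f,f']}}.\tag{C.1}$$

They are non-increasing. On each maximal run $P$ with constant slope $\theta$, we have $E_P=\theta c_P$, and $E_I\le\theta c_I$ for all initial segments $I$ of $P$.

Fix a signal in $\Theta_n(r)$, so that $q=o(\mathcal R_*)$ and $\mathcal R_*=o(m)$. Until the last paragraph we work on $\mathcal E$.

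*Step 1: the variance estimate.* An order with penalty (12) has $H_k(\hat s)\ge2n^2-O(n\lambda)$, whereas $H_0=0$. By (6), $\hat k$ is 0, 1 or active. For active $k$, Lemma 2.1(b) gives $n^{-12}\le g_k/\hat s\le n^2$. Hence $|\Phi_k-k\ln\hat s|=O(m\lambda)$ for active $k$, and the same holds for $k\in\{0,1\}$.

Let $k_*$ attain the minimum in (2). Group $i$ ends at $k_i=1+iTM+\sum_{l\le i}\ell_l$, so $k_1=O(q)$ and $k_{i+1}\le Ak_i+O(q)$. Let $k^+$ be the smallest $k_i$ with $k_i\ge k_*$. Then $k^+\le Ak_*+O(q)=o(m)$, and $k'=k^++1$ is active.

Comparing $\hat k$ with $k'$ in (6) gives

$$(n-\hat k)\hat s\le\sum_{j>k'}z_j^2+O(m\lambda)\hat s .$$

The sum is at most $\tau(\|\boldsymbol\xi\|+\sqrt{\mathcal R_*})^2=(1+o(1))n\tau$, and $m\lambda=o(n)$. With Lemma 2.1(b), this shows that $\hat s=(1+o(1))\tau$.

*Step 2: a criterion of Mallows type.* For $k\in\{0,1\}$ and for $k$ in any cell, define

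$$G(k)=c(b(k))-\frac{\|\mathbf z^k\|^2-z_1^2}{\hat s},\qquad F(k)=c(b(k))-k+B_k .$$

By (10), $F(k)\ge(1-o(1))(k+B_k)-2$ and $c(b(k))\le3F(k)+3$.

Up to a term independent of $k$, the quantity $\|\mathbf z^k\|^2/\tau$ equals

$$\|\boldsymbol\xi^k\|^2-B_k-\frac2{\sqrt\tau}\sum_{j>k}\mu_j\xi_j=k-B_k+O\big(\sqrt{(k+B_k)\lambda}+\lambda\big).$$

By Step 1, there is therefore a number $G_0$, independent of $k$, such that

$$G(k)=G_0+F(k)+o\big(F(k)+q\big).\tag{C.2}$$

The equality case of (10) also gives

$$F(k^+)\le k^++B_{k_*}\le(A+o(1))\mathcal R_*.\tag{C.3}$$

Let $E_e$ be the sum of $z_j^2/\hat s$ over cell $e$. By (7), $\|\mathbf z_I\|^2\ge\tau(\|\boldsymbol\xi_I\|^2-100\lambda)$ for every interval $I$. Hence

$$E_e\ge(1-o(1))d_e\quad\text{for every cell }e.\tag{C.4}$$

Form the slopes (C.1) from all $N$ cells, and let $b^\circ$ be the number of cells with $\theta_e\ge1$. Then $b^\circ$ minimizes $c(b)-\sum_{e\le b}E_e$ over $0\le b\le N$. Denote the minimum by $G^\circ$, and define $\Psi$ as follows:

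$$G^\circ=\sum_{e\le b^\circ}c_e(1-\theta_e),\qquad\Psi=G^\circ+\sum_{e\le b^\circ}d_e\ln\theta_e .$$

The number $G^\circ$ is the value of $G$ at the end of cell $b^\circ$, or at $k=1$ if $b^\circ=0$. Since $G^\circ\le G(k^+)$, relations (C.2) and (C.3) imply $c(b^\circ)=O(\mathcal R_*)$. In particular, the next two cells exist and belong to groups with $\ell_i=O(\mathcal R_*)$.

Finally, write $\bar H(k)=H_k(\hat s)+z_1^2/\hat s$. For an active order $k$ in cell $b$, we have $k=\sum_{e\le b}d_e+\nu_k$. Thus (11) gives

$$\bar H(k)=G(k)+\sum_{e\le b}d_e\ln\frac{g_kt_e}{\hat s}+\nu_k\ln\frac{g_k}{\hat s}.\tag{C.5}$$

*Step 3: some order nearly attains $\Psi$.* Let $b$ be the first short cell after $b^\circ$. Build a pattern of length $b$ as follows. The maximal runs of equal slopes within $1,\dots,b^\circ$ are pools, with levels $\theta_e$. The cells in $(b^\circ,b]$ form a last pool, with level 1. These levels are admissible, since $\theta_1=O(n)$.

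The numbers $E_e$ fit this pattern. For the last pool, this follows from the minimizing property of $b^\circ$. For the other pools, it is the property stated after (C.1).

Let $k$ be the order in cell $b$ that carries the listed pattern supplied by Lemma 4.1. The numbers $Z_e^k/\hat s\le E_e$ fit that pattern too, and $z_1^2\le u_k^2\hat s$ by Lemma 4.2. Hence $g_k\le\hat s$, and (C.5) yields

$$\bar H(k)\le G(k)+\sum_{e\le b^\circ}d_e\ln\theta_e+o(\mathcal R_*).$$

The short cell $b$ contributes at most $c_b=O(\mathcal R_*/T)$ to $G(k)-G^\circ$. If cell $b^\circ+1$ is long, it contributes at most $o(\mathcal R_*)$, by (C.4). Therefore

$$\bar H(k)\le\Psi+o(\mathcal R_*).\tag{C.6}$$

*Step 4: a lower bound for every selectable order.* Let $0<\kappa\le1/2$. Let $k$ be 0, 1 or active, and put $b=b(k)$. We claim that

$$\bar H(k)\ge\Psi+\kappa\big(G(k)-G^\circ\big)-(2\kappa^2+o(1))\big(c(b)+c(b^\circ)\big)-O(\lambda),\tag{C.7}$$

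where the $o(1)$ and $O(\lambda)$ terms do not depend on $\kappa$.

Let $\theta_1',\dots,\theta_b'$ be the slopes (C.1) formed from the numbers $Z_e^k/\hat s$, $e\le b$. They are positive. Formula (C.1) shows that $\theta_e'\le\theta_e$.

It also shows that $\theta_e'\le g_kt_e/\hat s$. To see this, take $f$ to be the first cell of the pool containing $e$, in the pattern assigned to $k$. Every interval $[f,f']$ is then a union of initial segments of pools whose levels are at most $t_e$.

Define $\varphi_e(x)=(1-\kappa)c_e(1-x)+d_e\ln x$. For active $k$, we have $G(k)=\sum_{e\le b}c_e(1-\theta_e')$. Using (C.5), (10) and $g_k/\hat s\ge n^{-12}$, we get

$$\bar H(k)\ge\kappa G(k)+\sum_{e\le b}\varphi_e(\theta_e')-o(c(b))-O(\lambda).\tag{C.8}$$

This holds for $k\in\{0,1\}$ as well, with an empty sum. Indeed, $\bar H(0)=G(0)\ge0$, while $G(1)=0$ and $\bar H(1)\ge-O(\lambda)$.

First consider the cells with $\theta_e'\ge1$. Since $d_e\le c_e$, for $1\le x\le x'$ we have

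$$\varphi_e(x')-\varphi_e(x)\le c_e\int_x^{x'}\Big(\frac1v-1+\kappa\Big)\,\mathrm dv\le2\kappa^2c_e .$$

Apply this for each $e\le b^\circ$ with $x'=\theta_e$. Take $x=\max\{\theta_e',1\}$ if $e\le b$, and $x=1$ otherwise. We have $\varphi_e(1)=0$, and $\theta_e'\ge1$ forces $e\le b^\circ$. Hence

$$\sum_{e\le b:\ \theta_e'\ge1}\varphi_e(\theta_e')\ge\sum_{e\le b^\circ}\varphi_e(\theta_e)-2\kappa^2c(b^\circ)=\Psi-\kappa G^\circ-2\kappa^2c(b^\circ).\tag{C.9}$$

Next consider a maximal run $P$ on which $\theta_e'=x<1$. All its long cells are complete, so (C.4) gives $xc_P\ge(1-o(1))d_P$. On $(0,1]$ we have $1-x+x\ln x\ge(1-x)^2/2$ and $|x\ln x|\le1$. Thus

$$\sum_{e\in P}\varphi_e(x)\ge c_P\big[(1-\kappa)(1-x)+(1+o(1))x\ln x\big]\ge-\Big(\frac{\kappa^2}2+o(1)\Big)c_P .$$

Summing over these runs, and using (C.8) and (C.9), proves (C.7).

*Step 5: the risk.* By (6) and (C.6), $\bar H(\hat k)\le\Psi+o(\mathcal R_*)$. Insert this in (C.7), divide by $\kappa$, and let $\kappa$ tend to zero sufficiently slowly with $n$. Since $c(b^\circ)=O(\mathcal R_*)$, we obtain

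$$G(\hat k)\le G^\circ+o\big(c(b(\hat k))+\mathcal R_*\big)\le G(k^+)+o\big(F(\hat k)+\mathcal R_*\big).$$

Relations (C.2) and (C.3) now give $F(\hat k)\le(A+o(1))\mathcal R_*$. Consequently, on $\mathcal E$,

$$\|\boldsymbol\xi^{\hat k}\|^2+B_{\hat k}\le(1+o(1))(\hat k+B_{\hat k})+o(q)\le(A+o(1))\mathcal R_* .$$

The loss never exceeds $\|\boldsymbol\xi\|^2+Sn$. By the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $O(n)\,O(n^{-3/2})=o(1)$ to the risk. All the estimates are uniform on $\Theta_n(r)$, which completes the proof. $\square$
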